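# Real Options and Closed-Form Investment Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which diffusions the investment threshold is given by a formula in the cost and the discount rate. The coefficients are assumed real-analytic, and a formula means any differentially algebraic function. We prove that a formula can exist only if the volatility is differentially algebraic and an explicit third-order equation has a nonzero solution polynomial in the discount rate. These conditions are also sufficient, under a boundary assumption that holds for all algebraic coefficients. We also characterize the models with algebraic thresholds. No formula exists if, in the coordinate with unit volatility, the drift outgrows the square root of the distance at an infinite end. This covers the Ornstein–Uhlenbeck, geometric Ornstein–Uhlenbeck and Cox–Ingersoll–Ross processes. Finally, we classify the models with linear drift and quadratic variance, and find mean-reverting ones with algebraic thresholds.

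## 1 Introduction

Real options theory values a project together with the freedom to choose its starting date [4]. In the basic model the present value of the project is a diffusion $X_t$, the cost is a constant $I$, and payoffs are discounted at a rate $\rho>0$. The usual solution is to invest when $X_t$ first reaches a threshold $p^*$.

Much of the theory rests on the fact that this threshold can sometimes be written down. For geometric Brownian motion $p^*=I\beta/(\beta-1)$ [10], and for arithmetic Brownian motion $p^*=I+1/\beta$. In both cases $\beta$ solves a quadratic equation containing $\rho$.

Arkin and Slastnikov [1] gave necessary and sufficient conditions for a threshold rule to be optimal for a general diffusion. They recover these two formulas. For the geometric Ornstein–Uhlenbeck and Cox–Ingersoll–Ross processes they remark that the threshold has to be found numerically, which is also how mean reversion is treated in [4, 12]. This leads to a second general question: *for which processes does the threshold have a closed form?*

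We allow as a closed form any differentially algebraic function of $(I,\rho)$. This includes everything built from elementary functions and classical special functions with fixed parameters, by composition and by solving equations. For real-analytic coefficients we obtain the following results.

- A criterion for the existence of a closed form (Theorem 1). Sufficiency needs a boundary assumption, which is automatic for algebraic coefficients.
- A criterion for the threshold to be algebraic (Theorem 2). The discount rate then enters the threshold equation rationally, apart from one square root.
- A growth condition on the drift that excludes closed forms (Theorem 3). It turns the remark of [1] into a theorem, and its growth rate is sharp.
- The full list of closed-form models with linear drift and quadratic variance (Theorem 4).

To our knowledge, no classification or impossibility theorem for these thresholds was known. Explicitly solvable diffusions can be constructed, for instance by Darboux transformations [9], but such constructions do not say which models have no formula.

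The closest results come from the theory of differential equations. Solvability by quadratures for all values of a spectral parameter leads to finite-gap potentials (Drach [5]; see [2, 8]). Cassidy and Singer [3] relate differential dependence on a parameter to isomonodromy. Statements 3 and 4 below are versions of these two principles. We prove them directly, because we need them for a single solution and with polynomial dependence on the parameter. Equations in the spectral parameter are studied in [6, 7], and our pole test is of the kind used in [6].

Section 2.1 fixes the model and the meaning of a closed form. Section 2.2 studies the third-order equation behind the results. Section 2.3 proves the two criteria, and Section 2.4 applies them to mean-reverting processes.

## 2 Closed Forms in the Investment Timing Problem

The investor chooses a stopping time $\tau$ to solve

$$\mathbf E^x (X_\tau-I)e^{-\rho\tau}\mathbf 1_{\{\tau<\infty\}}\to\max_\tau . \tag{1}$$

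The threshold rule with level $p$ is $\tau_p=\inf\{t\ge0: X_t\ge p\}$.

### 2.1 Mathematical Assumptions

Let $dX_t=a(X_t)\,dt+\sigma(X_t)\,dw_t$ on $\mathcal I=(l,r)$, where $a$ and $\sigma>0$ are real-analytic. The process is killed if it reaches an endpoint. Let $\psi=\psi_\rho$ be the positive solution of

$$\tfrac12\sigma^2\psi_{xx}+a\psi_x=\rho\psi$$

such that $\mathbf E^xe^{-\rho\tau_p}=\psi(x)/\psi(p)$ for $x\le p$. It is the principal (smallest) solution at $l$, and $\psi_x>0$. Put

$$\Gamma(p,\rho)=p-\psi(p)/\psi_x(p).$$

This function is real-analytic on $\mathcal I\times(0,\infty)$. By [1, Theorem 2], $\tau_{p^*}$ with $p^*\in\mathcal I$ is optimal in (1) for all $x$ if and only if

$$\Gamma(p^*,\rho)=I, \tag{2}$$

$(p-I)/\psi(p)\le (p^*-I)/\psi(p^*)$ for $p<p^*$, and $a(p)\le\rho(p-I)$ for $p>p^*$.

*Remark 1.* If $l=-\infty$ and $a_x<\rho$ everywhere, then any solution of (2) is optimal. Indeed, $v=\frac12\sigma^2\psi_{xx}$ satisfies $v_x+2av/\sigma^2=(\rho-a_x)\psi_x>0$. If $v(x)\le0$, then $\psi$ is positive, strictly increasing and concave on $(-\infty,x)$, which is impossible. So $\psi_{xx}>0$, $\Gamma$ increases in $p$, and $a\le\rho(p-\Gamma)$. The derivative of $(p-I)/\psi$ has the sign of $I-\Gamma$, so both inequalities follow.

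**Closed forms.** An analytic function is *differentially algebraic* (DA) if it and all its partial derivatives generate a field of finite transcendence degree over $\mathbb C$. In one variable this means that it solves a nontrivial polynomial differential equation (see [11]).

By the chain rule, the class is closed under arithmetic operations, composition and taking implicit functions. It contains all algebraic and elementary functions and all antiderivatives of DA functions of one variable. It also contains the Airy, Bessel and hypergeometric functions with fixed parameters.

We say that *the threshold has a closed form* if (2) has an analytic DA solution $p^*(I,\rho)$ on some open set. We say that it is *algebraic* if this solution is an algebraic function.

Any analytic solution $p^*(I,\rho)$ is a local inverse of $\Gamma$. Such inverses exist, because $\Gamma\to p$ as $\rho\to\infty$ by (3) and (4) below. Hence the threshold has a closed form, or is algebraic, exactly when $\Gamma$ is DA, or algebraic.

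**Normal form.** Put

$$z=\int^x\frac{d\xi}{\sigma(\xi)}\in(z_l,z_r),\qquad \mu=\frac a\sigma-\frac{\sigma_x}2,\qquad \lambda=2\rho .$$

The process $z(X_t)$ has unit volatility and drift $\mu$. From now on a prime denotes $\partial/\partial z$ and a dot denotes $\partial/\partial\lambda$. Let

$$u=\mu^2+\mu',\qquad q=u+\lambda .$$

Then $y=\psi\exp\int\mu\,dz$ solves $y''=qy$, and $m=y'/y$ satisfies

$$m'=q-m^2,\qquad \Gamma=p-\frac{\sigma}{m-\mu}. \tag{3}$$

Since $m>\mu$, comparison with the equations $v'=(\kappa\pm1)^2-v^2$ gives

$$m(z,\kappa^2)=\kappa+O(1)\quad\text{as }\kappa\to+\infty,\ \text{locally uniformly in } z. \tag{4}$$

We use two standard facts of Sturm–Liouville theory [13, 14]. Let $H_{z_0}$ be the Friedrichs realization of $-d^2/dz^2+u$ on $(z_l,z_0)$. It is nonnegative, because $\exp\int\mu\,dz$ is a positive solution for $\lambda=0$.

First, $m(z_0,\cdot)$ is its Weyl function:

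$$m(z_0,\lambda)=m(z_0,1)+\int_{[0,\infty)}\Big(\frac1{t+1}-\frac1{t+\lambda}\Big)\nu(dt). \tag{5}$$

Here $\nu$ is a positive measure whose support is the spectrum of $H_{z_0}$, and $\int(1+t)^{-2}\nu(dt)<\infty$. In particular, $\dot m>0$ and $\Gamma_\rho>0$.

Second, let $\mathcal N(t)$ be the rank of the spectral projection of $H_{z_0}$ for $(-\infty,t)$. Then $\mathcal N(t)$ is at most one more than the number of zeros in $(z_l,z_0)$ of a nonzero solution of $y''=(u-t)y$ with $y(z_0)=0$.

**Statement 1.** *Let $y\ne0$ be a real solution of $y''=(u-t)y$, where $t>0$. On an interval where $\mu$ does not change sign, the zeros of $y$ are at least $\pi/(2\sqrt t)$ apart. On an interval where $|\mu|>\sqrt t$, there is at most one zero.*

*Proof.* The function $f=y\exp(-\int\mu\,dz)$ solves $f''+2\mu f'+tf=0$. The angle $\theta$ defined by $\tan\theta=\sqrt t f/f'$ satisfies $\theta'=\sqrt t+\mu\sin2\theta$, and it increases by $\pi$ between consecutive zeros. On one of the two quarter-turns, $\mu\sin2\theta\le0$. This gives the first claim. If $|\mu|>\sqrt t$, then $\theta'<0$ in the middle of that quarter-turn, so it cannot be completed. ∎

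For sufficiency in Theorem 1 we need the following assumption.

**(B)** Either $z_l=-\infty$, or $z_l$ is finite and $u$ has a convergent Puiseux expansion in $z-z_l$.

It holds whenever $a$ and $\sigma$ are algebraic. Indeed, if $z_l$ is finite, then $z-z_l$ and $u$ are both Puiseux series in $x-l$ (or in $1/x$, if $l=-\infty$), and the first series can be inverted.

### 2.2 A Third-Order Equation

Define

$$\mathcal TF=\tfrac12F'''-2qF'-u'F .$$

Our results are stated in terms of the following condition.

**(C)** There are a polynomial $c(\lambda)$ with constant coefficients and a nonzero polynomial $F=\sum_{j=0}^NF_j(z)\lambda^j$ with analytic coefficients such that $\mathcal TF=c(\lambda)$.

We write **(C₀)** if this holds with $c=0$. That is the usual definition of a finite-gap (algebro-geometric) potential $u$; such potentials are described explicitly in [8].

Take $F_N\not\equiv0$ and put $F_{-1}=0$. Comparing powers of $\lambda$ shows that $F_N$ is an affine function of $z$, constant if $c=0$, and that

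$$2F_{j-1}'=\tfrac12F_j'''-2uF_j'-u'F_j-c_j,\qquad j=N,\dots,0. \tag{6}$$

For example, $F=1$ works for affine $u$, and $F=z$ works for $u=A/z^2$. The choice $F=\lambda-u/2$ gives $u''=3u^2-4c_0z+\text{const}$. For $c_0\neq0$ this is the first Painlevé equation.

We also put

$$R=F'^2-2FF''+4qF^2,\qquad\text{so that}\qquad R'=-4F\,\mathcal TF. \tag{7}$$

Under (C₀), $R$ is a polynomial in $\lambda$ alone, of degree $2N+1$.

**Statement 2.** *Let* (C) *hold.*

*(a) The field $\mathbb F$ generated over $\mathbb C$ by $z,\mu,u$ and all $F_j,F_j',F_j''$ is closed under $d/dz$.*

*(b) The pair $(F,c)$ can be chosen with $c\ne0$.*

*(c) Suppose that $u$, or an analytic continuation of it, has a convergent Puiseux expansion $A\zeta^{-d}+\cdots$ in $\zeta=z-z_*$, with $A\ne0$ and $d\ge2$. Then $d=2$. If also $F_N(z_*)\ne0$, then $A=i(i+1)$ for an integer $i$.*

*Proof.* (a) We have $\mu'=u-\mu^2$. Equation (6) with $j=N$ expresses $u'$, and the equations with $j<N$ express $F_j'''$.

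(b) Suppose $\mathcal TF=0$. Then $\mathcal T\dot F=2F'$. Let $P$ be a polynomial in $\lambda$ with $P'=F$. Direct differentiation gives

$$\mathcal T(F'\dot F-F\dot F')=-2FF''-4F'^2,\qquad \mathcal T(2FP)=4FF''+3F'^2-4qF^2 .$$

The sum of the right-hand sides is $-R(\lambda)\ne0$.

(c) By (6), each $F_j$ has an expansion in powers of $\zeta$ and $\log\zeta$. Suppose its leading term is $b\zeta^e$ with $b\ne0$ and $e\le1$. This is so for $j=N$.

If $d>2$, the right side of (6) has the nonzero leading term $(d-2e)Ab\,\zeta^{e-d-1}$. So $F_{j-1}$ has a leading term of the same kind, with exponent $e-d$. By induction $F_{-1}\ne0$, a contradiction.

If $d=2$ and $e=-2i$ with an integer $i\ge0$, the leading term on the right of (6) is

$$2(2i+1)\big(A-i(i+1)\big)\,b\,\zeta^{-2i-3}.$$

Starting from $e=0$, we reach the same contradiction unless one of these coefficients vanishes. ∎

Let $K$ be the field of quotients of complex-valued analytic functions on $(z_l,z_r)$, and let $k=K(\lambda)$. The derivation $'$ extends uniquely to algebraic extensions.

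**Statement 3.** *If $\omega'=q-\omega^2$ has a solution algebraic over $k$, then* (C₀) *holds.*

*Proof.* Expand $\omega$ as a Puiseux series in $1/\lambda$ over the algebraic closure $\overline K$. The derivation does not raise the degree in $\lambda$, so the leading term is $\pm\sqrt\lambda$.

There is at most one solution for each sign. Indeed, the difference $v$ of two solutions satisfies $v'=-(\omega_1+\omega_2)v$. If the signs agree and $v\ne0$, the right side has larger degree than the left.

Since $\omega\notin k$ and its conjugates are also solutions, it has exactly two conjugates $\omega_\pm$. Put $G=1/(\omega_+-\omega_-)$. Then $G^2\in k$, $G^2\sim1/(4\lambda)$ and $\omega_\pm=(G'\pm1)/(2G)$. The equation for $\omega_\pm$ becomes

$$G'^2-2GG''+4qG^2=1. \tag{8}$$

Let $\lambda_0\in\overline K$ be a zero or pole of $G^2$ with $\lambda_0'\ne0$, and write $G=b(\lambda-\lambda_0)^e+\cdots$ with $e\ne0$. The left side of (8) is

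$$e(2-e)\,b^2\lambda_0'^2\,(\lambda-\lambda_0)^{2e-2}+\text{higher-order terms},$$

which forces $e=1$. All other zeros and poles lie in $\mathbb C$. Hence $G^2=F^2/R$ with $F\in K[\lambda]$ monic and $R\in\mathbb C(\lambda)$.

By (8), this $R$ is the expression in (7), so $\mathcal TF=0$. By (6), the coefficients of $F$ have no poles. ∎

**Statement 4.** *If the functions $m_j=\partial^jm/\partial\lambda^j$, $j\ge0$, are algebraically dependent over $k$, then* (C) *holds.*

*Proof.* By Statement 3, we may assume that the Riccati equation $\omega'=q-\omega^2$ has no solution algebraic over $k$. Put $k_j=k(m_0,\dots,m_j)$ and $k_{-1}=k$. Differentiating (3) in $\lambda$ shows that, for $n\ge1$, the function $g=m_n$ solves

$$g'+2m_0g=s_n,\qquad s_1=1,\qquad s_n=-\sum_{i=1}^{n-1}\binom ni m_im_{n-i}\quad(n\ge2). \tag{9}$$

If (9) has a solution algebraic over $k_{n-1}$, then the mean of its conjugates is a solution in $k_{n-1}$. By hypothesis this happens for some $n\ge1$. Take the least such $n$ and a solution $g\in k_{n-1}$.

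Then $m_0,\dots,m_{n-1}$ are algebraically independent over $k$, so the partial derivatives $\partial_j=\partial/\partial m_j$ are defined on $k_{n-1}$. From (9),

$$\partial_j(f')=(\partial_jf)'-2m_0\,\partial_jf\qquad\text{for } f\in k_j,\ 1\le j\le n-1. \tag{10}$$

We need two observations.

*i) If $v\in k_{n-1}$ and $v'=e\,m_0v$ with a constant $e\ne0$, then $v=0$.*

Suppose $v\ne0$. Then $v\notin k$, so $v\in k_j\setminus k_{j-1}$ for some $j\geq0$. As a rational function of $m_j$, it has a zero or pole $\omega$, algebraic over $k_{j-1}$. The residue of $v'/v$ at $\omega$ is a nonzero multiple of $m_j'|_{m_j=\omega}-\omega'$, and it must vanish. Thus $\omega$ solves the same equation as $m_j$. For $j=0$ this was excluded, and for $j\ge1$ it contradicts the choice of $n$.

*ii) If $v\in k_0$ and $v'+e\,m_0v=1$ with a constant $e$, then $v$ is a polynomial in $m_0$ of degree $e$.*

A pole of $v$ does not solve the Riccati equation, so it would give $v'$ a pole of higher order. Hence $v$ is a nonzero polynomial. If its leading term is $bm_0^d$, the coefficient of $m_0^{d+1}$ on the left is $(e-d)b$. So $d=e$.

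Now suppose that $n\ge2$. Since $\partial_{n-1}s_n=-2nm_1$, equations (9) and (10) show that $h=-\partial_{n-1}g/(2n)$ satisfies $h'=m_1$. Then $h\in k_j\setminus k_{j-1}$ for some $j\ge1$, and $v=\partial_jh\ne0$ satisfies

$$v'-2m_0v=\partial_jm_1 .$$

For $j\ge2$ this contradicts i). For $j=1$, applying (10) once more gives $(\partial_1v)'=4m_0\partial_1v$. So $\partial_1v=0$ by i), and $v\in k_0$. Then $v'-2m_0v=1$ contradicts ii).

Therefore $n=1$, and $g$ is quadratic in $m_0$ by ii). Comparing coefficients in (9) gives

$$g=bm_0^2-b'm_0+\tfrac12b''-qb,\qquad \mathcal Tb=1,\qquad b\in k.$$

A pole $\lambda_0$ of $b$ with $\lambda_0'\neq0$ would give $\mathcal Tb$ a pole of order larger by three. So the monic denominator $c(\lambda)$ of $b$ has constant coefficients, and $F=cb$ satisfies $\mathcal TF=c$. By (6), the coefficients of $F$ are analytic. ∎

In the other direction, (C) produces an equation in the discount rate. If $\mathcal TF=c$, direct differentiation shows that the operator

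$$\mathcal Ay=c\dot y+Fy'-\tfrac12F'y \tag{11}$$

maps solutions of $y''=qy$ to solutions.

**Statement 5.** *If* (C) *holds and $z_l=-\infty$, then*

$$c\,\dot m=Fm^2-F'm+\tfrac12F''-qF. \tag{12}$$

*Proof.* Let $E$ be the left side minus the right side. Then $E=(\mathcal Ay/y)'$. So $Ey^2$ is the Wronskian of two solutions and does not depend on $z$.

Let $\lambda=\kappa^2$ with $\operatorname{Re}\kappa\ge1$, and let $t\ge0$. Then $|t+\lambda|\ge1$, and so $1+t\le(2+|\lambda|)\,|t+\lambda|$. By (5), for each $z$ the function $E(z,\kappa^2)$ is analytic and polynomially bounded in this half-plane.

For any $\ell>0$ and real $\kappa\to\infty$, (4) gives

$$E(z,\kappa^2)=E(z-\ell,\kappa^2)\exp\Big(-2\int_{z-\ell}^z m\Big)=O(e^{-\ell\kappa}).$$

Choose $M$ so that $f(\kappa)=\kappa^{-M}E(z,\kappa^2)$ is bounded. Apply the Phragmén–Lindelöf principle to $f(\kappa)e^{\ell(\kappa-1)}$, first in the two quadrants and then in the half-plane. This gives $|f(\kappa)|\le e^{-\ell(\operatorname{Re}\kappa-1)}\sup|f|$. Since $\ell$ is arbitrary, $E=0$. ∎

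### 2.3 Criteria for a Closed Form

**Theorem 1.** *(i) If the threshold has a closed form, then $\sigma$ is DA and* (C) *holds. Under* (B) *the converse is also true.*

*(ii) If* (C) *fails, then for all but countably many costs $I$, no analytic solution $\rho\mapsto p^*(\rho)$ of* (2) *is DA.*

*Proof.* *Necessity in (i).* Let $\Gamma$ be DA. By (3), its derivatives in $\rho$ generate the same field over $k$ as the functions $m_j$. This field has finite transcendence degree over $k$, so Statement 4 gives (C).

Next, $v=\psi_x/\psi=1/(p-\Gamma)$ satisfies

$$\tfrac12\sigma^2\,(v_x/v+v)+a=\rho/v. \tag{13}$$

By (4), the right side is not constant in $\rho$. Differentiating in $\rho$, we express $\sigma^2$, and then $a$, rationally through $p$, $\rho$, $\Gamma$ and the derivatives of $\Gamma$. So $\sigma$ is DA.

*Sufficiency in (i).* By Statement 2(b), take $c\ne0$. The function $\mu(z)$ is DA by Statement 2(a), and $z(x)$ is DA because $\sigma$ is. By (3), it remains to show that $m(z,\lambda)$ is DA.

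If $z_l=-\infty$, then (3) and (12) show that the finitely generated field $\mathbb F(\lambda,m)$ is closed under both derivatives.

Let $z_l$ be finite, and put $\zeta=z-z_l$. By (B) and Statement 2(c), the equation $y''=qy$ has at worst a regular singular point at zero in a variable $\zeta^{1/n}$. Its exponents do not depend on $\lambda$. The Frobenius method gives a basis $y_1,y_2$, with $y_1$ principal, whose expansions in powers of $\zeta$ and $\log\zeta$ have coefficients polynomial in $\lambda$.

By (6) and (11), the solutions $\mathcal Ay_i$ have expansions of the same kind. The Wronskian of two such solutions equals its own constant term, so it is a polynomial in $\lambda$. Consequently

$$\mathcal Ay_i=b_{i1}(\lambda)y_1+b_{i2}(\lambda)y_2$$

with rational $b_{ij}$. Since $c\ne0$, the field $\mathbb F(\lambda,y_1,y_2,y_1',y_2')$ is closed under both derivatives. It contains $m=y_1'/y_1$.

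*(ii).* By Statement 4, all the $m_j$ are algebraically independent over $k$. Let

$$\delta=\partial_\rho-(\Gamma_\rho/\Gamma_p)\,\partial_p$$

be the derivative in $\rho$ at fixed cost, and put $p_j=\delta^jp$. By (3), $p_1$ equals $m_1$ times a nonzero element of $k_0$.

If $f\in k_j\setminus k_{j-1}$ with $j\ge1$, then $\delta f-2m_{j+1}\partial_jf\in k_j$, so $\delta f\in k_{j+1}\setminus k_j$. It follows that $p_1,p_2,\dots$ are algebraically independent over $k_0$. It also follows that all constants of $\delta$ in $\bigcup_j k_j$ lie in $k_0$. Hence the $\delta$-Wronskian of any finite set of distinct monomials in $p_1,p_2,\dots$ is nonzero.

Cover the set $\{\Gamma_p\ne0\}$ by countably many rectangles in the coordinates $(I,\rho)$. In each rectangle, each of these countably many Wronskians vanishes identically in $\rho$ for at most countably many $I$. Exclude all such costs.

Since $\Gamma_\rho>0$, the graph of any analytic solution $p^*(\rho)$ meets one of the rectangles. If its cost was not excluded, its derivatives are algebraically independent over $\mathbb C$. ∎

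*Remark 2.* Condition (C) involves only $u$. By the proof of Statement 2(a), for each $N$ it is a finite system of ordinary differential equations with finitely many parameters. So, up to a change of the state variable, all closed-form models lie in countably many finite-dimensional families.

**Theorem 2.** *The threshold is algebraic if and only if $a$ and $\sigma$ are algebraic, $z_l=-\infty$, and* (C₀) *holds. In that case, with $F$ monic, equation* (2) *reads*

$$\frac{\sigma(p^*)}{p^*-I}=\frac{F'+\sqrt{R(\lambda)}}{2F}-\mu\qquad\text{at } z=z(p^*),\ \lambda=2\rho, \tag{14}$$

*where $\sqrt R$ is the branch that is positive for large $\lambda$.*

*Proof.* i) Let the three conditions hold. Statement 5 with $c=0$ gives a quadratic equation for $m$ with discriminant $R$. The sign of the root is fixed by (4), and (14) follows from (3).

For $j<N$, compare the coefficients of $\lambda^{N+1+j}$ in the first identity of (7). This expresses $8F_j$ as a polynomial in $u$, the $F_i$ with $i>j$, and their derivatives. The derivation $d/dz=\sigma\,d/dx$ preserves algebraic functions of $x$. So all $F_j$ are algebraic in $x$, and $\Gamma$ is algebraic.

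ii) Let $\Gamma$ be algebraic. Then $a$ and $\sigma$ are algebraic, by the argument following (13). Condition (C₀) follows from Statement 3.

Suppose that $z_l$ is finite. Being algebraic in $x$, the function $\mu$ does not change sign near $l$. By Statement 1, $\mathcal N(t)$ is finite for all $t$ and $z_0$. So, by (5), $m(z_0,\cdot)$ is meromorphic in $\mathbb C$. For generic $z_0$ it is also algebraic, and hence rational. This contradicts (4). ∎

For both Brownian models $\mu$ is constant and $F=1$. The right side of (14) is then $\sqrt{\mu^2+2\rho}-\mu$, which gives the two classical formulas.

### 2.4 Closed Forms and Mean Reversion

Condition (C) places no bound on the degree $N$. The next result excludes all degrees at once.

**Theorem 3.** *Suppose that, at one endpoint of $\mathcal I$,*

$$|z|\to\infty\qquad\text{and}\qquad \mu^2/|z|\to\infty. \tag{15}$$

*Then* (C) *fails, and the threshold has no closed form. Moreover, for all but countably many fixed costs it satisfies no algebraic differential equation in $\rho$.*

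*Proof.* Condition (C) is preserved when $X$ is replaced by $-X$. So in proving that it fails we may take the endpoint to be $l$. Suppose (C) holds. Choose $z_0$ such that $F_N(z_0)\ne0$ and $\mu\ne0$ on $(-\infty,z_0]$.

Let $\varepsilon>0$. For large $t$ we have $|\mu|>\sqrt t$ on $(-\infty,-\varepsilon t]$. By Statement 1,

$$\mathcal N(t)\le3+\tfrac2\pi(\varepsilon t+|z_0|)\sqrt t .$$

Hence the spectrum of $H_{z_0}$ consists of eigenvalues $t_1<t_2<\cdots$, and

$$t_n/n^{2/3}\to\infty. \tag{16}$$

On the other hand, comparison with the Dirichlet problem on $[z_0-\ell,z_0]$ gives, for every $\ell>0$,

$$t_n\le(\pi n/\ell)^2+M_\ell,\qquad M_\ell=\max_{[z_0-\ell,z_0]}|u| . \tag{17}$$

Put $\nu_n=\nu(\{t_n\})>0$. By (4) and (5),

$$\sum_n\frac{\nu_n\,(\lambda-1)}{(t_n+1)(t_n+\lambda)}\sim\sqrt\lambda\qquad\text{as }\lambda\to\infty. \tag{18}$$

Identity (12) at $z_0$ extends to the complex $\lambda$-plane. Comparing its double poles at $\lambda=-t_n$ gives

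$$c(-t_n)=F(z_0,-t_n)\,\nu_n .$$

So, for large $n$, the weight $\nu_n$ is a fixed rational function of $t_n$. In particular, $\nu_n\sim Ct_n^j$ with $C>0$ and an *integer* $j$. We show that no integer is possible.

*Case $j\le0$.* The weights $\nu_n$ are bounded by some $C_1$. By (16), for any $A>0$ we have $t_n\ge An^{2/3}$ for all large $n$. The sum in (18) is then at most

$$O(1)+C_1\int_0^\infty\frac{\lambda\,ds}{As^{2/3}(As^{2/3}+\lambda)}=O(1)+\frac{3\pi C_1}{2A^{3/2}}\sqrt\lambda .$$

For large $A$ this contradicts (18).

*Case $j\ge1$.* Now $\nu_n\ge C_2(t_n+1)$ for all $n$, with some $C_2>0$. By (17), the sum is at least

$$C_2\sum_n\frac{\lambda-1}{(\pi n/\ell)^2+M_\ell+\lambda}\sim\frac{C_2\ell}2\sqrt\lambda .$$

For large $\ell$ this also contradicts (18).

Thus (C) fails, and Theorem 1 gives the remaining claims. ∎

The theorem applies to the following processes, in which $\alpha,\bar x,\sigma$ are positive constants.

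1) *Geometric Ornstein–Uhlenbeck process:* $dX_t=\alpha(\bar x-X_t)X_t\,dt+\sigma X_t\,dw_t$. Here $|\mu|$ grows exponentially as $z\to+\infty$.

2) *Linear mean reversion with power volatility:* $dX_t=\alpha(\bar x-X_t)\,dt+\sigma X_t^\gamma dw_t$ on $(0,\infty)$. For $\gamma<1$, which includes the Cox–Ingersoll–Ross process, $\mu\sim-\alpha(1-\gamma)z$ as $z\to+\infty$. For $\gamma\ge1$, condition (15) holds at $x=0$, where $\mu\sim\alpha\bar x\,x^{-\gamma}/\sigma$.

3) *Ornstein–Uhlenbeck process and its exponential.* Here $\mu$ is a nonconstant affine function of $z$.

4) *Constant elasticity of variance with growth:* $dX_t=\alpha X_t\,dt+\sigma X_t^\gamma dw_t$ with $\gamma\ne1$. Here $\mu\sim\alpha(1-\gamma)z$ at the end where $|z|\to\infty$.

For the two mean-reverting processes of [1], $\psi$ is expressed through a Kummer function with $\rho$ inside its parameters. Theorem 3 shows that no rewriting can reduce the threshold to elementary functions and classical special functions with fixed parameters.

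*Remark 3.* The rate in (15) is sharp. Take $\sigma=1$ and $a=h_x/h$, where $h(x)=\operatorname{Ai}(-x)$, on the half-line to the left of the first zero of $h$. Then $\mu^2/|z|\to1$ at $-\infty$. But $u=-z$, so (C) holds with $F=1$, and the threshold has a closed form. It is optimal by Remark 1, since $h^2a_x=-\int_{-\infty}^xh^2<0$.

We finish with the diffusions of Pearson type, a class studied by Wong [15].

**Theorem 4.** *Let $a$ be a polynomial of degree at most one and $S=\sigma^2$ a polynomial of degree at most two. Let $\mathcal I$ be a maximal interval on which $S>0$. The threshold has a closed form exactly in the following cases:*

*(a) $\deg S\le1$ and $a$ is constant;*

*(b) $S$ has a double root, and $a$ vanishes there;*

*(c) $S$ has two distinct roots $x_1,x_2\in\mathbb C$, and both numbers $d_i=4a(x_i)/S_x(x_i)$ are odd integers.*

*In case (c) the threshold is algebraic if and only if $l=-\infty$.*

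Up to affine changes, (a) consists of arithmetic Brownian motion and the squared Bessel processes, and (b) is geometric Brownian motion.

*Proof.* The coefficients are algebraic, so by Theorem 1 we only have to decide when (C) holds.

Let $\deg S\le1$. If $a$ is not constant, then $\mu/z$ has a nonzero limit at an infinite end, and Theorem 3 applies. If $a$ is constant, then $u$ is either constant or, after a shift of $z$, equal to $A/z^2$. So (C) holds.

Let $S$ have a double root. If $a$ does not vanish there, then $|\mu|$ grows exponentially in $|z|$ at that end, and Theorem 3 applies. Otherwise $\mu$ is constant.

Let $S$ have two distinct roots. The function $x(z)$ satisfies $x'^2=S(x)$ and $x''=S_x(x)/2$. It is therefore entire, has a complex period, and takes each value $x_i$ infinitely often. At any such point $z_*$, with $\zeta=z-z_*$,

$$\mu=\frac{a-S_x/4}{x'}=\frac{d_i-1}{2\zeta}+O(\zeta),\qquad u=\frac{(d_i-1)(d_i-3)}{4\zeta^2}+O(1).$$

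If (C) holds, we can choose $z_*$ with $F_N(z_*)\ne0$. By Statement 2(c), the number $(d_i-1)(d_i-3)/4$, if nonzero, equals $n(n+1)$ for an integer $n$. In either case $d_i$ is an odd integer.

For the converse we use two classical transformations of the hypergeometric equation

$$\tfrac12Sg_{xx}+\frac S4\Big(\frac{d_1}{x-x_1}+\frac{d_2}{x-x_2}\Big)g_x=\rho g,$$

which is the equation for $\psi$. The map $g\mapsto g_x$ replaces $(d_1,d_2)$ by $(d_1+2,d_2+2)$. The map $g\mapsto(x-x_i)^{d_i/2-1}g$ replaces $d_i$ by $4-d_i$. Both maps shift $\rho$ by a constant. Together they produce all four steps $(\pm2,\pm2)$, and they lead from $(1,1)$ to $(3,1)$. So they reach every pair of odd integers from $(1,1)$.

For $(1,1)$ we have $\mu=0$, and $e^{\sqrt\lambda z}$ is a solution. Hence every odd pair has a solution $g=P(x,\kappa)e^{\kappa z}$, where $\kappa=\sqrt{\lambda+\text{const}}$ and $P\ne0$ is a polynomial in $\kappa$ with analytic coefficients. Then $\mu+g'/g$ is a solution of the Riccati equation that is algebraic over $k$, and Statement 3 gives (C₀).

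Finally, in case (c) we have $z_l=-\infty$ exactly when $l=-\infty$. The last claim follows from Theorem 2. ∎

*Example.* For $\alpha,b>0$ and $n=1,2,\dots$, consider on the real line

$$dX_t=\alpha(\bar x-X_t)\,dt+\sqrt{\frac{2\alpha}{2n-1}\big((X_t-\bar x)^2+b^2\big)}\;dw_t .$$

The process reverts to $\bar x$, and its stationary law is a shifted and scaled Student law with $2n$ degrees of freedom. Here $d_1=d_2=1-2n$. So the threshold is algebraic by Theorem 4, and it is optimal by Remark 1. If $b^2$ is proportional to $2n-1$ and $n\to\infty$, the coefficients converge to those of an Ornstein–Uhlenbeck process, whose threshold has no closed form.

For $n=1$, put $x-\bar x=b\sinh s$ and $\kappa=\sqrt{1+\rho/\alpha}$. Then

$$\psi=e^{\kappa s}(\kappa\cosh s-\sinh s),\qquad \psi_x=(\kappa^2-1)e^{\kappa s}/b .$$

Equation (2) becomes

$$\kappa^2(p^*-\bar x)-\kappa\sqrt{(p^*-\bar x)^2+b^2}=(\kappa^2-1)(I-\bar x).$$

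Thus, for every cost $I$ and every $\rho>0$, it is optimal to invest when the present value first reaches or exceeds

$$p^*=I+\sqrt{\frac{\alpha\,(I-\bar x)^2}{\rho+\alpha}+\frac{\alpha\,b^2}{\rho}} .$$
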